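\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Wave}{\textsc{Wave}}

\begin{document}

\title{How Many Messages Does Topology Privacy Cost?\\ Collusion and Timing in Distributed Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed constraint satisfaction algorithms that hide the constraint graph send many more messages than those that do not. We ask how much of this overhead is necessary, in a synchronous network with a public bound $\phi$ on the diameter, when up to $t$ honest but curious agents pool their observations. Suppose that an algorithm has no trusted setup, and hides from these agents whether they belong to the same connected subproblem, with error at most $2^{-4t-5}$. We prove that it must send $\Omega(\phi^{1-1/t})$ messages over some link (for $\phi\ge 12t$), whatever cryptography it uses and however long its messages are. For constant $t$, degree and error, we match this bound up to factors polylogarithmic in the number of possible agents, with full agent, topology, constraint and decision privacy. Without collusion, polylogarithmically many messages per link suffice even for negligible error. For constant $t\ge2$ and negligible error, we obtain an exponent below $1$ that does not match the lower bound. Our algorithms rely on the Decisional Diffie--Hellman assumption, send messages of polynomial length, and apply to problem classes solvable by polynomial-size circuits.
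\end{abstract}

\section{Introduction}

When agents make a joint decision, the pattern of who is constrained with whom can be as sensitive as the constraints themselves. L\'eaut\'e and Faltings (2013) accordingly distinguished four kinds of privacy in \emph{Distributed Constraint Satisfaction Problems (DisCSPs)}: agent, topology, constraint and decision privacy. They designed private variants of the DPOP algorithm (Petcu \& Faltings, 2005) for agents that do not collude. Topology privacy is the one kind that none of these variants protects fully.

Even this partial protection is costly in one of their three performance metrics, the number of messages. Each propagation phase of DPOP uses a tree edge once. The private variants begin with a root election, for which they give a bound of $O(\phi\Delta n^2)$ messages on a graph with $n$ nodes, degree $\Delta$ and diameter $\phi$. They identify this election as the bottleneck in message count for P-DPOP$^+$, both in theory and in experiments. Later cryptographic protocols hide the topology completely, but they keep every link busy for at least $\phi$ rounds.

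This paper examines how far the number of messages can be reduced when all four kinds of privacy are protected fully. The answer depends sharply on the assumption that agents do not collude.

\subsection{Motivating Example}

Consider a chain of $\phi$ agents who must all adopt a bit chosen by the first one. One message per link solves the problem, but its arrival time tells each agent how far away the first agent is. A random starting time helps against a lone observer. It does not help against two observers, who can subtract their arrival times.

The obvious remedy is to send a message over every link in each of $\phi$ rounds. A cheaper one is to send dummy messages at a rate $p$ per round, and to hide one fast sequence of real messages among them. For a given starting time, $t$ observers all see a message at the right moment by chance with probability $p^t$. There are about $\phi$ starting times, so the real sequence stops being conspicuous when $p\approx\phi^{-1/t}$. This suggests a cost of $\phi^{1-1/t}$ messages per link. We show that no algorithm without a trusted setup does better. We also show that this cost can be approached on arbitrary graphs of bounded degree, by agents who initially know only their neighbors.

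\subsection{Summary of the Results}

Table~\ref{tab:summary} lists our bounds. The lower bounds are unconditional and exploit only the times at which messages are sent. The upper bounds concern the number of messages, and we claim no saving in bits or in computation.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l||c|c|}
\hline
coalition size & error & lower bound & upper bound\\
\hline\hline
$t=1$ & negligible & trivial & $\tilde O(1)$ (Thm.~\ref{thm:one})\\
\hline
constant $t$ & small constant & $\Omega(\phi^{1-1/t})$ (Thm.~\ref{thm:lb}) & $\tilde O(\phi^{1-1/t})$ (Thm.~\ref{thm:t})\\
\hline
constant $t$ & negligible & $\Omega(\phi^{1-1/t})$ (Thm.~\ref{thm:lb}) & $\tilde O(\phi^{1-1/c_t})$ (Thm.~\ref{thm:exact})\\
\hline
$t\ge\log_2\phi$ & negligible & $\Omega(\phi)$ (Thm.~\ref{thm:lb}) & --\\
\hline
\end{tabular}
\caption{Messages per link, for bounded degree, synchronous rounds and no trusted setup. The notation $\tilde O$ hides powers of $\log(N/\eps)$, where $N$ is the number of possible agents and $\eps$ is the error. The constant $c_t>t$ depends only on $t$. The upper bounds use the standing assumptions of Section~\ref{sec:wave}.}
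\label{tab:summary}
\end{table}

Theorem~\ref{thm:lb} uses the requirement that colluding agents cannot tell whether they take part in the same connected subproblem. A polynomial cost remains without that requirement. For negligible error, two colluders force $\Omega(\sqrt\phi/\log T)$ messages per link in any $T$-round algorithm, even if the graph is known to be a single path and a trusted setup is available (Theorem~\ref{thm:setup}).

Section~\ref{sec:prelim} fixes the model and reviews earlier work, and Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:wave} presents the \Wave{} algorithm for agents that do not collude. Sections~\ref{sec:t} and~\ref{sec:exact} adapt it to coalitions, first with the optimal exponent and then with negligible error.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Distributed Constraint Satisfaction}

In a DisCSP, each agent owns some variables with finite domains, and knows the constraints that involve them. Two agents are \emph{neighbors} if they share a constraint. The resulting graph may have several connected components, each of which is a separate subproblem. A fixed deterministic \emph{selection rule} maps each connected subproblem to one of its solutions, or to \texttt{infeasible} if it has none. An agent's \emph{prescribed output} is its own part of this result. Its \emph{local input} consists of its identifier, its neighbors' identifiers and its constraints.

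The following parameters are public: a set $[N]=\{1,\dots,N\}$ of possible identifiers, a bound $\Delta\ge2$ on the degree, a bound $\phi<N$ on the diameter of each component, a bound on the length of local inputs, and a security parameter $\lambda$. All are at most polynomial in $\lambda$. Which identifiers are in use is not public.

Neighbors communicate over secure links in synchronous rounds $1,\dots,T$, where $T$ is public and polynomial in $\lambda$. In each round, an agent may send one message to each neighbor or stay silent, as a function of its local input, its coins and what it received in earlier rounds. Unless a trusted setup is mentioned, the agents' coins are independent. The \emph{cost} of an algorithm is the largest expected number of messages on a link, over all instances and links.

L\'eaut\'e and Faltings (2013) do not assume synchrony. Our lower bounds apply to an asynchronous algorithm if it must remain private when all delays are equal and curious agents have clocks. Our algorithms do need a common clock.

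\subsection{Privacy in DisCSPs}

\subsubsection{Privacy Definition}

A \emph{coalition} is a set of agents, fixed in advance, who follow the algorithm and afterwards pool their views. A view contains the agent's local input, its coins, and its messages with their round numbers.

\begin{definition}[Full privacy]
\label{def:privacy}
An algorithm is \emph{$(t,\eps)$-private} on a class of instances if there is a polynomial-time simulator such that the following hold for every instance in the class.
\begin{enumerate}
\item With probability at least $1-\eps$, all agents return their prescribed outputs.
\item Let $C$ be a coalition of at most $t$ agents. Given the public parameters, and the local inputs and prescribed outputs of $C$, the simulator produces a view that no polynomial-size circuit distinguishes from the real view of $C$ with advantage greater than $\eps$.
\end{enumerate}
\end{definition}

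This is the usual simulation requirement. What follows from an agent's own input and output is called \emph{semi-private} by L\'eaut\'e and Faltings (2013), and is exempt from their guarantees too. Beyond that and the public parameters, Definition~\ref{def:privacy} hides the other agents, the topology, the constraints and the decisions.

\subsubsection{Previous Work}

\paragraph{Topology-Hiding Computation}
Moran, Orlov, and Richelson (2015) gave simulation-based definitions of topology hiding, and a protocol for graphs of logarithmic diameter. Hirt et al.\ (2016) improved its efficiency. Akavia and Moran (2017) treated cycles and trees, and Akavia, LaVigne, and Moran (2020) treated all graphs. Li (2022) reduced the communication of these protocols, and Ball et al.\ (2023) obtained a protocol from a different assumption. Ball et al.\ (2020) studied which assumptions are needed against a single curious party. To our knowledge, no earlier protocol hides the topology with $o(\phi)$ messages per link, even for $t=1$, and no polynomial lower bound on this number was known. The communication lower bounds of Blum et al.\ (2023) for broadcast concern malicious parties rather than privacy.

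\paragraph{Timing Analysis}
The detection of relayed traffic among dummy packets was studied by Blum, Song, and Venkataraman (2004) and by He and Tong (2008). Venkitasubramaniam, He, and Tong (2008) hid routes by making transmission schedules independent, and Das et al.\ (2018) proved tradeoffs between anonymity, latency and dummy traffic. These papers hide flows or senders, rather than the network from its own members. The use of relative entropy to bound the visibility of inserted packets, as in Section~\ref{sec:t}, is familiar from covert communication (Soltani et al., 2019).

\paragraph{Saving Messages without Privacy}
Counting messages of unbounded length at unit cost is a classical measure (Awerbuch et al., 1990). We use the random clustering of Miller, Peng, and Xu (2013), which Chang et al.\ (2018) applied to energy-efficient broadcast, and the heavy paths of Sleator and Tarjan (1983).

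\section{Lower Bounds: What Timing Reveals to a Coalition}
\label{sec:lb}

\subsection{Chain Instances and Split Instances}

Fix $n$ with $3n\le\phi$, and $3n$ distinct identifiers $a_i,v_i,b_i$ for $i\in[n]$. Each agent owns one Boolean variable, and each link carries an equality constraint. \emph{Triple} $i$ is the path $a_i,v_i,b_i$. Let $\beta\in\{0,1\}$.
\begin{itemize}
\item In the \emph{split instance} $S_\beta$, the triples are separate components, and each $a_i$ has a unary constraint that forces the value $\beta$.
\item For a permutation $\pi$ of $[n]$, the \emph{chain instance} $I_{\pi,\beta}$ links $b_{\pi(j)}$ to $a_{\pi(j+1)}$ for all $j<n$. Only $a_{\pi(1)}$ has the unary constraint.
\end{itemize}
Agent $v_i$ has the same local input in all these instances, and its prescribed output is $\beta$. We call $v_i$ \emph{active} in a round if it sends a message to $b_i$, and active in an interval if it is active in some round of that interval. In a chain, \emph{position} $j$ refers to $v_{\pi(j)}$.

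Silence can carry information, so a single execution need not contain a sequence of messages that crosses the chain. We therefore compare two executions.

\begin{lemma}
\label{lem:cross}
Run an algorithm with error at most $1/4$ on $I_{\pi,0}$ and $I_{\pi,1}$, using the same coins. With probability at least $1/2$, there are rounds $\tau_1<\dots<\tau_n$ such that each position $j$ is active in round $\tau_j$ in at least one of the two executions.
\end{lemma}

\begin{proof}
With probability at least $1/2$ both executions are correct, so the last agent's outputs differ. Orient the chain away from $a_{\pi(1)}$. The agents beyond any given link have the same inputs and coins in both executions. Hence there is a first round in which the forward transmissions on that link differ, and these agents send the same messages up to and including that round. These first rounds therefore increase strictly along the chain. When two transmissions differ, at least one of them is not silence.
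\end{proof}

\subsection{The Lower Bound without Trusted Setup}

\begin{theorem}
\label{thm:lb}
Let $t\ge1$, $\phi\ge12t$ and $\eps\le2^{-4t-5}$. Suppose that an algorithm without trusted setup is $(t,\eps)$-private on the chain and split instances. Then on some subproblem with only three agents, it sends at least $2^{-19}\phi^{1-1/t}$ messages over one link in expectation.
\end{theorem}

\begin{proof}
Let $n$ be the largest multiple of $4t$ with $3n\le\phi$, so that $n\ge\phi/6$. Let $M>0$ bound the expected number of active rounds of every $v_i$ in $S_0$ and in $S_1$. We build a test that the split instances rarely pass and the chains often pass.

\emph{The test.} Put $p=16M/n$. For a round $r$, let
\[
\mu(r)=\frac1n\sum_{i=1}^n\sum_{\beta\in\{0,1\}}\Pr[v_i\text{ is active in round $r$ on }S_\beta].
\]
The total mass of $\mu$ is at most $2M$. Partition the rounds greedily into intervals $J_1,\dots,J_K$, as follows. If the first uncovered round has mass greater than $p$, it forms a \emph{heavy} interval by itself. Otherwise it begins a \emph{light} interval, which is extended for as long as its mass stays at most $p$. Any two consecutive intervals have total mass greater than $p$, so
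\[
K\le 4M/p+1=n/4+1 .
\]
An ordered coalition $(v_{i_1},\dots,v_{i_t})$ \emph{passes} if there are indices $k_1\le\dots\le k_t<k_1+2t$ of light intervals such that each $v_{i_l}$ is active in $J_{k_l}$. With the intervals hard-wired, a polynomial-size circuit decides this from the coalition's view.

\emph{Split instances.} Choose $\beta$ and the distinct indices $i_1,\dots,i_t$ uniformly at random. The members lie in different components, so their activities are independent once these choices are fixed. A given sequence $k_1,\dots,k_t$ is thus a witness with probability at most
\[
\frac{n^t}{n(n-1)\cdots(n-t+1)}\prod_{l=1}^t\mu(J_{k_l})\le(2p)^t .
\]
There are at most $K\binom{3t-1}{t}\le n8^t$ such sequences. The coalition passes with probability at most $n(16p)^t$.

\emph{Chain instances.} Divide the positions into $G=n/(4t)$ groups of $4t$ consecutive positions. Fix $\pi$, and suppose that the rounds $\tau_j$ of Lemma~\ref{lem:cross} exist. The index of the interval containing $\tau_j$ is nondecreasing in $j$, and increases by at most $K-1\le tG$ in total. In at least half of the groups it therefore increases by less than $2t$.

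The rounds $\tau_j$ of such a group lie in $2t$ consecutive intervals. A heavy interval contains at most one of them, so at least $2t$ of them lie in light intervals. Of the corresponding positions, at least $t$ are active at their rounds $\tau_j$ in the same execution. These $t$ positions, in increasing order, pass in that execution.

Now choose $\pi$, $\beta$, a group and a $t$-subset of that group uniformly and independently. The resulting coalition passes on $I_{\pi,\beta}$ with probability at least
\[
\frac12\cdot\frac12\cdot\frac1{2\binom{4t}{t}}\ge2^{-4t-3}.
\]

\emph{Comparison.} In the last experiment, the coalition is a uniformly random ordered $t$-tuple of distinct agents $v_i$, independent of $\beta$. For every fixed choice, the simulator receives the same input on $I_{\pi,\beta}$ as on $S_\beta$. The two passing probabilities thus differ by at most $2\eps$, and
\[
n(16p)^t\ge2^{-4t-3}-2\eps\ge2^{-4t-4}\ge2^{-8t}.
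\]
It follows that $M=pn/16\ge2^{-16}n^{1-1/t}\ge2^{-19}\phi^{1-1/t}$.
\end{proof}

The constant does not depend on $t$. Taking $t=\lceil\log_2\phi\rceil$ shows that logarithmically many colluders force $\Omega(\phi)$ messages per link once $\eps\le2^{-9}\phi^{-4}$. Against such coalitions, some link must be as busy, up to a constant factor, as if it were used in each of $\phi$ rounds.

\subsection{Connected Instances and Trusted Setup}

Topology hiding is often defined for connected graphs only, and a trusted setup would destroy the independence used above. The next bound covers both cases. A \emph{trusted setup} gives the agents correlated random strings, which may depend on the graph but not on the contents of the constraints. Lemma~\ref{lem:cross} still holds, with these strings counted among the coins. The proof adapts the moment bound for the probability that $k$-wise independent bits all equal $1$ (see Benjamini, Gurel-Gurevich, \& Peled, 2012).

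\begin{theorem}
\label{thm:setup}
For every $k\ge1$ there is $c>0$ such that the following holds for $\phi\ge1/c$ and $n=\lfloor\phi/3\rfloor$. Every $T$-round algorithm that is $(2k,c/T)$-private on the chain instances with $3n$ agents has cost at least $c\,\phi^{1-1/(k+1)}/\log_2(2T)$, even with a trusted setup.
\end{theorem}

\begin{proof}
Let $M$ be the cost and $\eps$ the error. Round $T$ up to a power of two, and put $h=\log_2(2T)$. There are fewer than $2T$ dyadic intervals of rounds, and each round lies in $h$ of them. Choose $\pi$ uniformly, and couple the two executions as in Lemma~\ref{lem:cross}. For a dyadic interval $J$, let $Y_j^\beta(J)$ indicate that position $j$ is active in $J$ on $I_{\pi,\beta}$. Then $\sum_J\E Y_j^\beta(J)\le Mh$.

A set $S$ of positions is occupied by a uniformly random set of $|S|$ agents $v_i$. If $|S|\le2k$, privacy implies that $\E\prod_{j\in S}Y^\beta_j(J)$ is within $\eps$ of a number that depends only on $|S|$, $\beta$ and $J$.

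Put $B=2(\lfloor128Mh\rfloor+1)$ and $L=\lfloor n/B\rfloor$. If $L<2$, then $n<512Mh+4$ and we are done. Otherwise take $B$ disjoint blocks of $L$ consecutive positions, and note that $BL\ge n/2$. For distinct blocks $U=\{u_1,\dots,u_L\}$ and $U'=\{u'_1,\dots,u'_L\}$, let
\[
Z=Z(\beta,J,U,U')=\sum_{l=1}^L\bigl(Y^\beta_{u_l}(J)-Y^\beta_{u'_l}(J)\bigr).
\]

\emph{Privacy makes $Z$ small.} Expand $Z^{2k}$ as a sum of products indexed by $(l_1,\dots,l_{2k})$. Suppose that some index occurs exactly once. The $4^k$ monomials of the product then fall into pairs with opposite signs and equally many distinct variables, so its expectation is at most $4^k\eps$. There are at most $k^{2k}L^k$ other products, and each is at most $Y^\beta_{u_{l_1}}(J)+Y^\beta_{u'_{l_1}}(J)$. Therefore
\begin{equation}
\label{eq:upper}
\E\sum_{\beta,J,U,U'}Z^{2k}\le4B^2\bigl(k^{2k}L^kMh+T(2L)^{2k}\eps\bigr).
\end{equation}

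\emph{Correctness makes $Z$ large.} Call $J$ \emph{busy} if $\sum_{\beta,j}Y_j^\beta(J)>n/16$. The expected number of busy intervals is at most $32Mh$. So with probability at least $1/4$, there are at most $128Mh$ busy intervals and the rounds $\tau_j$ exist. Assume that this happens.

Starting from $[T]$, repeatedly bisect busy intervals of length greater than $1$. This yields a partition into at most $B/2$ pieces, each of which is a single round or is not busy. At least $B/2$ blocks $U$ have all their rounds $\tau_j$ in one piece $J$, and this piece is not busy because $L\ge2$. For some $\beta$, at least $L/2$ positions of $U$ are active in $J$. Since $n/16\le BL/8$, at least $B/2$ blocks $U'$ have at most $L/4$ positions active in $J$ in that execution. Each such choice gives $Z\ge L/4$, so
\begin{equation}
\label{eq:lower}
\E\sum_{\beta,J,U,U'}Z^{2k}\ge\frac{B^2}{16}\Bigl(\frac L4\Bigr)^{2k}.
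\end{equation}

For small enough $c$ we have $\eps\le8^{-2k}/(128T)$. Then (\ref{eq:upper}) and (\ref{eq:lower}) give $L^k\le128(4k)^{2k}Mh$. In particular $Mh$ is bounded below by a positive constant. As $L\ge n/(512Mh+4)$, we obtain $n^k=O((Mh)^{k+1})$, with a constant that depends only on $k$.
\end{proof}

\section{\Wave: Full Privacy with Polylogarithmically Many Messages}
\label{sec:wave}

This section describes an algorithm for any constant $t$, leaving one component open: the rule that decides when messages are sent. Section~\ref{sec:one} supplies the rule for $t=1$, for which the cost is polylogarithmic.

\paragraph{Standing Assumptions}
From now on, $t$ is a constant on which $O(\cdot)$ may depend, and $2^{-\lambda}\le\eps\le1/2$. We assume that the Decisional Diffie--Hellman (DDH) problem is hard for polynomial-size circuits. We also assume that the selection rule is computed by a polynomial-size circuit on the class of instances considered. One example is the lexicographically first solution for instances of bounded treewidth, which dynamic programming computes. We write
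\[
\kappa=\lceil C_t\ln(N/\eps)\rceil
\]
for a sufficiently large constant $C_t$. Errors due to cryptography, and to sampling with finitely many random bits, are collected in a term $\negl(\lambda)$.

\subsection{Overview of the Algorithm}

Each agent is given a \emph{box}, that is, a trusted processor with hidden state that talks only to its owner. All boxes are called at the same publicly fixed rounds, with inputs and outputs of fixed length. In an \emph{exchange}, every box sends a secret message of fixed length to each neighboring box. Appendix~\ref{app:box} removes the need for trusted processors, using the method of Moran et al.\ (2015).

\begin{lemma}
\label{lem:box}
Under DDH, boxes can be emulated with error $\negl(\lambda)$ against coalitions of at most $t$ agents, in every component that is not contained in the coalition. Each call or exchange takes $O(1)$ rounds and $O(1)$ messages per link, all of polynomial length. The simulator needs only the members' neighbor lists and the inputs and outputs of their boxes.
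\end{lemma}

The box of agent $v$ creates a \emph{record}, which holds $v$'s local input and a long random string. The goal is for every box to learn all the records of its component. It can then apply the selection rule and tell its owner the prescribed output.

Performing $\phi$ exchanges would achieve this at cost $\Theta(\phi)$. Algorithm~\ref{alg:wave} instead uses \emph{waves}. A wave carries records along a secret family of vertex-disjoint paths, while most links are silent in most rounds. The boxes on a path must agree on it beforehand, so the algorithm proceeds in stages. Knowledge of a ball around each box is used to organize waves that double the radius of the ball.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Perform $12\kappa$ exchanges of all known records
\FOR{each power of two $\ell\le\phi$, in increasing order (stage $\ell$)}
  \FOR{$48\kappa$ iterations}
    \STATE Compute the cluster and heavy path of $v$ at scale $\ell$ (Section~\ref{sec:paths})
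    \STATE Repeat $\lfloor\log_2N\rfloor+1$ times: a wave up the heavy paths, then an exchange of records\label{line:up}
    \STATE Repeat $\lfloor\log_2N\rfloor+1$ times: a wave down the heavy paths, then an exchange of records\label{line:down}
  \ENDFOR
\ENDFOR
\STATE Apply the selection rule to the known records, and give $v$ its output
\end{algorithmic}
\caption{The \Wave{} algorithm, for the box of agent $v$}
\label{alg:wave}
\end{algorithm}

The total number of waves is a public number $R=O(\kappa^3)$.

\subsection{Choosing the Paths}
\label{sec:paths}

In each iteration of stage $\ell$, a fresh part of the random string in $u$'s record defines an integer $\delta_u\ge0$ with $\Pr[\delta_u\ge j]=(1-\frac1{4\ell})^j$. The \emph{center} of $v$ is the agent $u$ of its component that maximizes the score $\delta_u-\mathrm{dist}(u,v)$, with ties broken by identifier. Agents with the same center form a \emph{cluster}. The following facts are due to Miller et al.\ (2013), and we include a proof for this discrete version.

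\begin{lemma}
\label{lem:mpx}
A cluster contains every shortest path from a member to its center. Two agents at distance at most $\ell$ are in the same cluster with probability at least $1/2$. If all $\delta_u$ are less than $4\kappa\ell$, then the cluster of $v$ is determined by the records within distance $12\kappa\ell$ of $v$.
\end{lemma}

\begin{proof}
A step from $v$ toward its center increases the score of the center by $1$, and every other score by at most $1$. This proves the first claim.

For the second, fix all values except $\delta_u$, and let $\theta$ be the least value of $\delta_u$ that makes $u$ the center of $v$. If $\delta_u\ge\theta+2\ell$, then $u$ is the center of every agent within distance $\ell$ of $v$. Given $\delta_u\ge\theta$, this has probability $(1-\frac1{4\ell})^{2\ell}\ge1/2$. Now sum over $u$.

For the third, let $\rho=4\kappa\ell$. An agent's own score is nonnegative, so its center is determined by the records within distance $\rho$ of it. The cluster of $v$ lies within distance $2\rho$ of $v$, and is thus determined by the records within distance $3\rho$.
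\end{proof}

In each cluster, take the breadth-first tree rooted at the center, breaking ties by identifier. Its depth is at most $\phi$. Joining each non-leaf to a child with the largest subtree partitions the tree into vertex-disjoint \emph{heavy paths}. Passing to any other child at least halves the size of the subtree. Hence a path from the root meets at most $\lfloor\log_2N\rfloor+1$ heavy paths.

\subsection{Relaying Records during a Wave}
\label{sec:relay}

A wave lasts a public number $H=O(\phi)$ of rounds. An \emph{event} is a pair consisting of a directed edge and a round in $[H]$, and a \emph{schedule} is a set of events. A schedule \emph{serves} a directed path $e_1,\dots,e_m$ if it contains events $(e_i,r_i)$ with $r_1<\dots<r_m$.

A \emph{schedule rule} turns a family of vertex-disjoint directed paths, each with at most $\phi$ edges, into a random schedule. In our rules, each random choice either is made by a single box and concerns its own links, or is shared by the boxes of one path. Shared choices are read from a fresh part of the record of the path's top agent. After one exchange, each box therefore knows all events on its links.

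Calling the boxes in every round of a wave would cost too many messages, so the agents relay the records themselves, in masked form. View records as positive integers. Let $Q$ be a power of two exceeding $(\Delta+1)^H$ times the largest possible record. The box of $v$ forms a vector $z_v\in(\mathbb Z_Q^2)^N$. Its coordinate $u$ is $(1,\mathrm{record}_u)$ if the box knows that record, and $(0,0)$ otherwise. For each event $e$, the sender's box draws a uniform \emph{mask} $m_e\in(\mathbb Z_Q^2)^N$, and shares it with the receiver's box in an exchange.

For an event $e$ leaving $v$, let $\mathrm{in}(e)$ be the set of events that enter $v$ in earlier rounds of the wave. Before the wave, the box tells $v$ its outgoing events and, for each of them, the \emph{offset}
\begin{equation}
\label{eq:offset}
o_e=z_v+m_e-\sum_{f\in\mathrm{in}(e)}m_f .
\end{equation}
At event $e$, agent $v$ sends $o_e$ plus the sum of all messages it has received so far in the wave. By induction on the round, this message equals $y_e+m_e$, where
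\[
y_e=z_v+\sum_{f\in\mathrm{in}(e)}y_f .
\]

After the wave, each agent hands its received messages to its box, which removes the masks. Coordinate $u$ of $y_e$ has the form $(c,c\cdot\mathrm{record}_u)$ with $0\le c\le(\Delta+1)^H$, so there is no wraparound modulo $Q$. The box recovers the record whenever $c>0$. Thus each box on a served path learns all the records known to the boxes before it. Other events can only spread further correct records.

\subsection{Algorithm Properties}

Consider the following conditions on a schedule rule.
\begin{description}
\item[(S1)] Each given path is served, except with probability at most $4t\phi e^{-\kappa}$.
\item[(S2)] The expected number of events on each link is at most $E$.
\item[(S3)] Fix a coalition $C$ of at most $t$ agents and $R$ families of paths, and draw their schedules independently. The events on the links incident to $C$ are then within statistical distance $\eps/2$ of a distribution that can be sampled efficiently from the neighbor lists of $C$.
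\end{description}
We call the events in (S3) \emph{visible}. In the \emph{reference execution}, all schedules are generated from the true clusters, whether or not the boxes know enough to compute them.

\subsubsection{Completeness and Complexity}

\begin{lemma}
\label{lem:complete}
Assume (S1) and (S2). Except with probability $\eps/(2N)$, \Wave{} coincides with the reference execution and returns the prescribed outputs. It has cost $O(\kappa^3(E+1))$ and takes $O(\kappa^3\phi)$ rounds.
\end{lemma}

\begin{proof}
We exclude three kinds of failure in the reference execution. The first is that $\delta_u\ge4\kappa\ell$ for some agent in some iteration. This has probability at most $RNe^{-\kappa}$. The second is that some path is not served, which has probability at most $4t\phi RNe^{-\kappa}$.

For the third, fix a stage $\ell$ and agents $u,v$ with $12\kappa\ell<\mathrm{dist}(u,v)\le24\kappa\ell$. On a fixed shortest path from $u$ to $v$, place a pointer at distance $12\kappa\ell$ from $u$. In each iteration, advance it by $\ell$ steps (or to $v$, if $v$ is closer), provided that its old and new locations are in the same cluster. By Lemma~\ref{lem:mpx}, each attempt succeeds with probability at least $1/2$, whatever happened before. At most $12\kappa$ successes are needed in $48\kappa$ attempts. By Hoeffding's inequality, the pointer fails to reach $v$ with probability at most $e^{-6\kappa}$. There are at most $RN^2$ choices of $\ell,u,v$. For large $C_t$, all the failures together have probability at most $\eps/(2N)$.

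Suppose that none occurs. We claim that at the start of stage $\ell$, every box knows the records within distance $12\kappa\ell$. The initial exchanges ensure this for $\ell=1$. If it holds at stage $\ell$, then the boxes compute the true clusters throughout that stage, by Lemma~\ref{lem:mpx}. In each iteration, line~\ref{line:up} brings every record known in a cluster to its center, and line~\ref{line:down} brings it to all members. The box at the pointer therefore always knows the record of $u$, which proves the claim for $2\ell$. After the last stage the radius exceeds $\phi$, so the outputs are correct.

There are $O(R)$ box calls and exchanges, each of cost $O(1)$ by Lemma~\ref{lem:box}. The waves of the reference execution cost at most $RE$. Failures add at most $2RH\cdot\eps/(2N)=O(R)$ to the expectation.
\end{proof}

\subsubsection{Full Agent, Topology, Constraint and Decision Privacy}

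\begin{lemma}
\label{lem:private}
Under (S1)--(S3), \Wave{} is $(t,\eps+\negl(\lambda))$-private.
\end{lemma}

\begin{proof}
The simulator can recognize any component that is contained in the coalition, and runs the algorithm on it. For the other components, Lemma~\ref{lem:box} lets us treat boxes and exchanges as ideal. By Lemma~\ref{lem:complete}, we may pass to the reference execution at a further error of at most $\eps/2$. The view then consists of the local inputs, the visible events, the members' offsets, the wave messages they receive, and the prescribed outputs.

Condition on all values $\delta_u$. This fixes the paths and leaves the schedules independent, so (S3) lets the simulator sample the visible events within distance $\eps/2$.

Next condition on all records and schedules, which fixes all $z_v$ and $y_e$. Associate with each visible event $e$ the offset $o_e$ if its sender is a member, and the message $y_e+m_e$ otherwise. By (\ref{eq:offset}), this value is $m_e$ plus a function of the masks of earlier visible events. These values are therefore independent and uniform, and the simulator draws them as such. They determine the messages that the members send.
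\end{proof}

\subsection{A Schedule for Agents That Do Not Collude}
\label{sec:one}

Give each agent exactly $\Delta$ ports by adding dummy ones, on which events are discarded. Let $W$ be the power of two with $\phi\le W<2\phi$, and let $H=2W$. We specify rounds modulo $W$, so each specified event occurs twice in the wave. A \emph{pair type} is an agent together with an ordered pair of distinct ports. A \emph{pair} of this type at time $x\in\mathbb Z_W$ consists of an incoming event on the first port at time $x$, and an outgoing event on the second port at time $x+1$.

To \emph{plant} a path $e_1,\dots,e_m$ is to add the events $(e_i,\sigma+i)$ for one uniform $\sigma\in\mathbb Z_W$. Since $m\le W$, a planted path is always served.

\begin{theorem}
\label{thm:one}
Under the standing assumptions, there is a $(1,\eps+\negl(\lambda))$-private algorithm of cost $O(\Delta\log^3(N/\eps))$.
\end{theorem}

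\begin{proof}
The \emph{background} has one pair of each type, at independent uniform times. It has an event on every directed edge, so it serves all paths with one edge. For each path $e_1,\dots,e_m$ with $m\ge2$, we make three changes:
\begin{enumerate}
\item delete the pair on $(e_i,e_{i+1})$ for each $i<m$;
\item plant the path;
\item add one event at an independent uniform time on each of $e_2,\dots,e_{m-1}$.
\end{enumerate}
Conditions (S1) and (S2) hold, with $E=O(\Delta)$.

In the background, an agent sees its own pairs, and $\Delta-1$ further independent uniform events on each incident directed edge. The latter come from its neighbors' pairs. This distribution depends only on its neighbor list. We check that the changes preserve it.

An agent sees no edge of a path on which it does not lie. An endpoint of the path loses one uniform event of its neighbor's pair, and gains one uniform planted event on the same edge. The agent between $e_i$ and $e_{i+1}$ loses its own pair, and gains two planted events that form a pair of the same type at a uniform time. On $e_i$, it also loses an event of its predecessor's pair exactly when $i\ge2$, which is exactly when step~3 adds one. On $e_{i+1}$, it loses an event of its successor's pair exactly when $i+1\le m-1$, which is again when step~3 adds one.

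So (S3) holds with distance $0$, and Lemmas~\ref{lem:complete} and~\ref{lem:private} complete the proof.
\end{proof}

With $\eps=\lambda^{-\log\lambda}$, the error is negligible and the cost is $\Delta$ times a power of $\log\lambda$.

\section{Adding Resistance to Collusion}
\label{sec:t}

Two agents on a planted path can detect the previous schedule by comparing their times. We now thicken the background until such coincidences are common. The pairs remain important. A coalition may see $2t$ edges of a path, but $t$ background objects suffice to explain what it sees there.

\begin{theorem}
\label{thm:t}
Under the standing assumptions, for every constant $t$ there is a $(t,\eps+\negl(\lambda))$-private algorithm of cost
\[
O\bigl(\Delta\,\phi^{1-1/t}\,\eps^{-2/t}\log^{3+3/t}(N/\eps)\bigr).
\]
\end{theorem}

\begin{proof}
Keep the notation of Section~\ref{sec:one}. An \emph{object} is either a pair or a single event, and the type of a single event is its directed edge. Let $p$ be the smallest power of $1/2$ with $p^t\ge2R/(W\eps^2)$, or $p=1$ if there is none. The background contains each object independently with probability $p$. The schedule is the union of the background and one planting of each path. Condition (S1) holds. Each directed edge is used by $2\Delta-1$ types, so (S2) holds with $E=O(\Delta pW+1)$. This gives the stated cost.

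The visible part of the background can be sampled from the neighbor lists of the coalition $C$. Indeed, the types of the visible single events and of the members' pairs are known. A non-member with $r$ neighbors in $C$ contributes the pair types between these $r$ ports. On each directed edge between it and $C$, it also contributes $\Delta-r$ types of which only one event is visible.

It remains to compare the visible schedule with the visible background. They are equal if $p=1$. Otherwise, consider a path that meets $C$, and assign each of its visible edges to an endpoint in $C$. The planted events on the edges assigned to one member form one object. So the visible effect of planting is the same as that of forcing $k$ objects of distinct types to be present, at fixed shifts from $\sigma$. Here $k$ is at most the number of members on the path.

The likelihood ratio of this forced distribution on objects to the background is
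\[
\Lambda=\frac1W\sum_{\sigma\in\mathbb Z_W}p^{-k}\,\mathbf 1[\text{the $k$ objects for $\sigma$ are present}].
\]
Different values of $\sigma$ involve disjoint sets of objects. Under the background, we thus have $\E\Lambda^2-1=(p^{-k}-1)/W$, and this quantity bounds the relative entropy.

Different paths involve disjoint sets of types, and their values of $k$ sum to at most $t$. Relative entropy adds over independent parts, and $(x-1)+(y-1)\le xy-1$ for $x,y\ge1$. The total over all paths and all $R$ waves is therefore at most $Rp^{-t}/W\le\eps^2/2$. By Pinsker's inequality, the statistical distance is at most $\eps/2$. This proves (S3), and Lemmas~\ref{lem:complete} and~\ref{lem:private} apply.
\end{proof}

For constant $t$ and $\Delta$, and any constant error at most $2^{-4t-5}$, Theorems~\ref{thm:lb} and~\ref{thm:t} agree up to a power of $\log N$.

\section{Adding Negligible Error against Coalitions}
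\label{sec:exact}

Theorem~\ref{thm:t} saves nothing when $\eps$ is negligible. We now give a schedule whose visible events are exactly independent, at the price of a larger exponent. It repeatedly uses the fact that the values of a random polynomial of degree less than $k$ over a finite field are $k$-wise independent and uniform (Joffe, 1974).

\subsection{Sparse Arrays with a Hidden Crossing}

Represent the schedule on a path as a $0/1$ array, with one row per edge and one column per round. A \emph{crossing} selects a $1$ in each row, in strictly increasing columns. A set of rows is \emph{$p$-random} if its entries are independent and each equals $1$ with probability $p$.

\begin{lemma}
\label{lem:array}
Let $k\ge2$ be a constant, $D=\lfloor\log_2k\rfloor$ and $c=k^{D+1}$. For some $p\le4\kappa\phi^{-1/c}$, there is an efficiently samplable array with $\phi$ rows and at most $3k\phi$ columns, in which every set of at most $k$ rows is $p$-random, and which has a crossing except with probability at most $2k\phi e^{-\kappa}$.
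\end{lemma}

\begin{proof}
If $2\kappa\phi^{-1/c}>1$, take $p=1$ and the square array of ones. Otherwise, let $p$ be the smallest power of $1/2$ that is at least $2\kappa\phi^{-1/c}$.

For $d=0,\dots,D$ we construct a \emph{$d$-gadget}. It is a random array with $n_d$ rows and $H_d=2^dn_d$ columns, together with a \emph{flag} that is raised with some probability $w_d$. It has three properties.
\begin{enumerate}
\item[(i)] Every set of at most $k$ rows is $p$-random.
\item[(ii)] Every set of fewer than $2^d$ rows is $p$-random conditionally on either state of the flag.
\item[(iii)] Given that the flag is raised, there is a crossing except with probability at most $dn_de^{-\kappa}$.
\end{enumerate}
A $0$-gadget is a single $p$-random entry, which is its own flag. Thus $n_0=1$ and $w_0=p$.

\emph{Segments.} Let $K_d$ be the power of two with $\kappa/w_d\le K_d<2\kappa/w_d$. A \emph{$d$-segment} consists of $K_d$ independent $d$-gadgets placed side by side on the same rows. Its \emph{mark} is chosen uniformly among the gadgets with raised flags, or among all gadgets if no flag is raised. By symmetry, the mark is uniform on its $K_d$ possible values.

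By (i), any $k$ or fewer rows of a segment are $p$-random. By (ii), fewer than $2^d$ rows remain $p$-random conditionally on the mark. By (iii), the marked gadget has a crossing except with probability at most
\[
dn_de^{-\kappa}+(1-w_d)^{K_d}\le(d+1)n_de^{-\kappa}.
\]
To sample a segment with a prescribed mark, sample a segment and swap the marked gadget into the prescribed place.

\emph{Stacks.} Given a sequence of marks, generate $d$-segments independently with these marks. Place each segment below the previous one, shifted $H_d$ further columns to the right, and fill all remaining entries with independent $p$-random bits. Call the result a \emph{stack}. If all marks are equal, the marked gadgets occupy consecutive ranges of columns, and their crossings combine into a crossing of the stack.

We will use the following observation twice.
\begin{itemize}
\item[$(*)$] If each mark is uniform, then every set of at most $\min(k,2^{d+1}-1)$ rows of the stack is $p$-random, however the marks are correlated.
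\end{itemize}
Indeed, at most one segment contains $2^d$ or more of these rows. Given all the marks, the chosen rows in the other segments are jointly $p$-random and independent of that segment. That segment has a uniform mark, and hence has its unconditioned distribution.

\emph{The induction.} A $(d+1)$-gadget is a stack of $K_d$ segments, padded with independent $p$-random columns to width $H_{d+1}=2K_dH_d$. Identify both the segments and the possible marks with the field of order $K_d$. Give segment $j$ the mark $f(j)$, where $f$ is a polynomial of degree less than $k$ with independent uniform coefficients. Raise the flag when all nonconstant coefficients vanish. Then $n_{d+1}=K_dn_d$ and $w_{d+1}=K_d^{-(k-1)}$.

Any $k$ rows meet at most $k$ segments, whose marks are independent and uniform. These segments are thus independent and unconditioned, which gives (i). Given either state of the flag, each mark is uniform because the constant coefficient is. So $(*)$ gives (ii), since $2^{d+1}\le k$. Given a raised flag, the marks are equal and uniform, and a union bound over the segments gives (iii).

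\emph{The final array.} Stack $J=\lceil\phi/n_D\rceil$ $D$-segments with one common uniform mark, and keep the first $\phi$ rows. As $k<2^{D+1}$, observation $(*)$ shows that any $k$ rows are $p$-random.

To bound the size, put $X=2\kappa/p\le\phi^{1/c}$. We have $K_0\le X$ and $K_{d+1}\le XK_d^{k-1}$, so $K_d\le X^{k^d}$. Hence $K_Dn_D=\prod_{d\le D}K_d\le X^c\le\phi$. The number of columns is at most $(J+K_D)2^Dn_D\le3k\phi$. The probability that there is no crossing is at most $J(D+1)n_De^{-\kappa}\le2k\phi e^{-\kappa}$.
\end{proof}

\subsection{Algorithm Properties}

\begin{theorem}
\label{thm:exact}
Let $t$ be a constant and $c_t=(2t)^{2+\lfloor\log_2t\rfloor}$. Under the standing assumptions, there is a $(t,\eps+\negl(\lambda))$-private algorithm of cost $O(\phi^{1-1/c_t}\log^4(N/\eps))$. This bound does not depend on $\Delta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:array} with $k=2t$, so that $c=c_t$, and let $H$ be the number of columns. Schedule each path by the initial rows of an independent copy of the array. On every other directed edge, include each event independently with probability $p$. Then (S1) holds, and (S2) holds with $E=2pH=O(\kappa\phi^{1-1/c_t})$.

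A coalition is incident to at most $2t$ edges of each path. Every possible visible event is therefore present independently with probability $p$, and (S3) holds with distance $0$. Lemmas~\ref{lem:complete} and~\ref{lem:private} complete the proof.
\end{proof}

\section{Conclusion}

For agents that do not collude, the message overhead reported by L\'eaut\'e and Faltings (2013) is largely avoidable. Given a common clock, public bounds on the graph, DDH and an efficiently solvable problem class, all four kinds of privacy can be protected fully with polylogarithmically many messages per link at bounded degree. Collusion changes the answer. Two colluders force about $\sqrt\phi$ messages per link, and for constant $t$ and small constant error the optimal exponent without trusted setup is $1-1/t$.

The upper bounds are asymptotic. They use generic secure computation and long messages, and we have not implemented them. We have also not determined the optimal exponent for $t\ge2$ and negligible error, which lies between $1-1/t$ and $1-1/c_t$. Other open questions are whether a trusted setup lowers the exponent, whether the factor $\Delta$ in Theorem~\ref{thm:one} is needed, and whether the same message counts can be achieved with short messages.

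\appendix

\section{Emulating the Boxes}
\label{app:box}

This appendix proves Lemma~\ref{lem:box}. The idea of sharing a node's state among its neighbors, and of iterating this construction, is due to Moran et al.\ (2015). We use two standard consequences of DDH. First, ElGamal encryption is semantically secure. Second, any polynomial-size circuit can be evaluated by $N$ parties with secure pairwise channels in a constant number of rounds, with straight-line simulation against any static set of honest but curious parties. This is the protocol of Beaver, Micali, and Rogaway (1990), with the garbling computed from oblivious transfer as by Canetti et al.\ (2002). Emulations with straight-line simulators compose (Canetti, 2001).

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Fix a coalition $C$. A \emph{level-$j$ box} of agent $v$ is an ideal box, except that it is \emph{open} if all agents within distance $j$ of $v$ belong to $C$. An open box discloses its coins and state to $C$. The neighbor lists of $C$ determine which boxes are open. An agent implements a level-$0$ box by running the program itself. In a component not contained in $C$, a ball of radius $t$ either is the whole component or has more than $t$ agents. So no level-$t$ box in such a component is open.

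We implement level $j+1$ from level $j$. For each agent $v$, form a \emph{committee} of $N$ virtual parties $(v,u)$, for $u\in[N]$. Party $(v,u)$ runs inside the level-$j$ box of $u$ if $u$ is a neighbor of $v$, and inside that of $v$ otherwise. Each party generates its own encryption key. All public keys and all encrypted messages of the committee are relayed by agent $v$, in a fixed format. In each round, everything that must cross a link in one direction is bundled into one message.

The state of the new box is XOR-shared among the committee. A call is a secure evaluation that reconstructs the state, applies the program, and shares the new state afresh. The coins of the program are the XOR of strings supplied by the parties. Party $(v,v)$ passes the input and the output to and from $v$.

Call a party \emph{exposed} if the box that hosts it is open. All parties of $v$'s committee are exposed exactly when the level-$(j+1)$ box of $v$ is open. In that case, the simulator knows the coins, state and inputs of this box. It shares the coins at random and runs the committee itself.

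Otherwise, the simulator generates the keys, and replaces each ciphertext between unexposed parties by an encryption of zeros. Semantic security makes this change undetectable. It obtains the views of the exposed parties from the simulator of the secure evaluation, and encrypts their messages honestly. This requires their shares, which are uniform. If $(v,v)$ is exposed, it also requires the input and output of the box, which are available because then $v\in C$.

The coalition observes only the committees of its members and of their neighbors. For $v\notin C$, it sees the $N$ public keys and the traffic of the parties $(v,u)$ with $u\in C$ adjacent to $v$. The simulation of this view does not depend on where the other parties run. Hence only the neighbor lists of $C$ are needed.

Each level multiplies the number of rounds per call by a constant, and increases the circuit size polynomially. Since $t$ is constant, a call to the level-$t$ boxes takes $O(1)$ rounds and polynomial work. Finally, an exchange is implemented by letting the level-$t$ boxes generate a key for each port, and letting their owners relay the public keys and the fixed-length ciphertexts. None of these boxes is open, so the simulator may again encrypt zeros.
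\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=2pt}
\small
\item Akavia, A., LaVigne, R., \& Moran, T. (2020). Topology-hiding computation on all graphs. \emph{Journal of Cryptology, 33}.
\item Akavia, A., \& Moran, T. (2017). Topology-hiding computation beyond logarithmic diameter. In \emph{EUROCRYPT}.
\item Awerbuch, B., Goldreich, O., Peleg, D., \& Vainish, R. (1990). A trade-off between information and communication in broadcast protocols. \emph{Journal of the ACM, 37}(2), 238--256.
\item Ball, M., Bienstock, A., Kohl, L., \& Meyer, P. (2023). Towards topology-hiding computation from oblivious transfer. Cryptology ePrint Archive, 2023/849.
\item Ball, M., Boyle, E., Cohen, R., Kohl, L., Malkin, T., Meyer, P., \& Moran, T. (2020). Topology-hiding communication from minimal assumptions. In \emph{TCC}.
\item Beaver, D., Micali, S., \& Rogaway, P. (1990). The round complexity of secure protocols. In \emph{STOC}.
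\item Benjamini, I., Gurel-Gurevich, O., \& Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
\item Blum, A., Song, D., \& Venkataraman, S. (2004). Detection of interactive stepping stones: Algorithms and confidence bounds. In \emph{RAID}.
\item Blum, E., Boyle, E., Cohen, R., \& Liu-Zhang, C.-D. (2023). Communication lower bounds for cryptographic broadcast protocols. Cryptology ePrint Archive, 2023/1316.
\item Canetti, R. (2001). Universally composable security: A new paradigm for cryptographic protocols. In \emph{FOCS}.
\item Canetti, R., Lindell, Y., Ostrovsky, R., \& Sahai, A. (2002). Universally composable two-party and multi-party secure computation. In \emph{STOC}.
\item Chang, Y.-J., Dani, V., Hayes, T. P., He, Q., Li, W., \& Pettie, S. (2018). The energy complexity of broadcast. In \emph{PODC}.
\item Das, D., Meiser, S., Mohammadi, E., \& Kate, A. (2018). Anonymity trilemma: Strong anonymity, low bandwidth overhead, low latency---choose two. In \emph{IEEE Symposium on Security and Privacy}.
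\item He, T., \& Tong, L. (2008). Detection of information flows. \emph{IEEE Transactions on Information Theory, 54}.
\item Hirt, M., Maurer, U., Tschudi, D., \& Zikas, V. (2016). Network-hiding communication and applications to multi-party protocols. In \emph{CRYPTO}.
\item Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Annals of Probability, 2}.
\item L\'eaut\'e, T., \& Faltings, B. (2013). Protecting privacy through distributed computation in multi-agent decision making. \emph{Journal of Artificial Intelligence Research, 47}, 649--695.
\item Li, S. (2022). Towards practical topology-hiding computation. In \emph{ASIACRYPT}.
\item Miller, G. L., Peng, R., \& Xu, S. C. (2013). Parallel graph decompositions using random shifts. In \emph{SPAA}.
\item Moran, T., Orlov, I., \& Richelson, S. (2015). Topology-hiding computation. In \emph{TCC}.
\item Petcu, A., \& Faltings, B. (2005). A scalable method for multiagent constraint optimization. In \emph{IJCAI}.
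\item Sleator, D. D., \& Tarjan, R. E. (1983). A data structure for dynamic trees. \emph{Journal of Computer and System Sciences, 26}.
\item Soltani, R., Goeckel, D., Towsley, D., \& Houmansadr, A. (2019). Fundamental limits of covert packet insertion. arXiv:1903.11640.
\item Venkitasubramaniam, P., He, T., \& Tong, L. (2008). Anonymous networking amidst eavesdroppers. \emph{IEEE Transactions on Information Theory, 54}.
\end{list}

\end{document}
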